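# The breakdown point of reweighted MCD and S-estimators with fixed and adaptive thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-step reweighting is commonly said to preserve the breakdown point of a robust scatter estimator. The finite-sample theorems behind this statement assume that about half of the sample always lies inside the rejection threshold. We determine what happens without that assumption, as $n\to\infty$, for hard-rejection weights and two initial estimators of maximal breakdown point: the MCD with its usual nonrandom consistency factor, and the bisquare S-estimator.

For the MCD we find the exact worst-case replacement breakdown point over generic samples, both for the fixed chi-square threshold and for Gervini's adaptive threshold. At the usual .975 level it is below $1/2$ in every dimension $p\ge2$. At normal samples, when $p\to\infty$ after $n$, the breakdown point is asymptotic to $\tau\sqrt{2\log p/p}$ with the fixed threshold and to twice this with the adaptive one. Here $\tau=1/2$ for the MCD and $\tau=3(2^{1/3}-1)$ for the S-estimator. For the MCD with fixed threshold, the almost sure limit at normal samples is identified exactly for all sufficiently large $p$.

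*AMS subject classification:* 62H12, 62F35.

*Key words and phrases:* adaptive threshold, breakdown point, implosion, minimum covariance determinant, reweighting, S-estimator.

## 1 Introduction

High-breakdown estimators of multivariate location and scatter, such as the minimum covariance determinant (MCD) estimator [14] and S-estimators [3, 10], often serve as the first stage of a two-stage procedure. The second stage deletes the observations with large Mahalanobis distances and computes the mean and covariance of the others. Rousseeuw and van Zomeren [16] use a fixed chi-square quantile as threshold. Gervini [6] chooses the threshold by comparing the tail of the observed distances with the chi-square tail.

The second stage is generally believed to cost nothing in breakdown point. The reviews [7, 8] say so for the reweighted MCD, which is the default version in standard software. The underlying theorem of Lopuhaä and Rousseeuw [11], however, has a coverage hypothesis: about half of the observations must receive positive weight, whatever the sample. Gervini's Theorem 1 has a hypothesis of the same kind, his condition (E). He secures it for the MCD by rescaling with an order statistic of the distances, and notes that it cannot be guaranteed for smooth S-estimators. His Theorem 2 shows that it is unnecessary for gross-error neighborhoods of a continuous distribution with full support. This suggests that the hypothesis is a technicality, at least for large normal samples.

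We ask what the breakdown point actually is when coverage is not enforced. This includes the MCD as defined in [7], with the constant consistency factor of [2]. The loss turns out to be real, and almost complete in high dimensions. For $p=50$ and a large normal sample, replacing 24% of the points makes the reweighted MCD scatter matrix exactly zero, although the raw MCD resists nearly 50%. So the inheritance statement in [7] is false for the scatter estimator. The theorems of [6, 11] are not contradicted. Adaptivity, which was introduced for the sake of efficiency, doubles the breakdown point at normal samples in high dimensions, but does not prevent it from tending to zero.

The failure is caused by inliers. Their effect on M-estimators of scatter was studied by Tyler [17], and Rocke [13] showed that the concentration of distances in high dimensions weakens S-estimators against outliers. Here the initial estimator does not break down, and the damage is done by the reweighting step. We know of no earlier determination of these breakdown points. Sections 3 and 4 treat arbitrary and normal samples, and Section 5 gives numerical values and a remedy. Proofs are in the Appendix.

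## 2 The estimators

Let $\mathbf X=(x_1,\dots,x_n)$ be a sample in $\mathbb R^p$, $p\ge2$. Write $G_p$, $g_p$ and $\chi^2_{p,v}$ for the distribution function, density and $v$-quantile of $\chi^2_p$, and put $\bar G_p=1-G_p$. Given initial estimates $(t_0,V_0)$, let
$$d_i^2=(x_i-t_0)'V_0^{-1}(x_i-t_0).$$
These have order statistics $d^2_{(i)}$ and empirical distribution function $\hat G$. We consider two initial estimators.

1. **MCD.** Let $h=\lfloor(n+p+1)/2\rfloor$, and let $H$ be an $h$-subset whose covariance matrix $S_0$ (with divisor $h$) has least determinant. Then $t_0$ is the mean of $H$ and $V_0=k_nS_0$. The $k_n$ are constants tending to the consistency factor $k=1/\{2G_{p+2}(\chi^2_{p,.5})\}$.

2. **Bisquare S-estimator.** The pair $(t_0,V_0)$ minimizes $\det V_0$ subject to $\sum_i\rho(d_i^2)=(n-p)/2$. Here $\rho(u)=1-\{(1-u/b)^+\}^3$, and $b$ is fixed by $E\rho(\chi^2_p)=1/2$.

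All results hold for any choice among the exact minimizers.

Fix $\alpha\in(0,1/2)$, usually $.025$, and put $\eta=\chi^2_{p,1-\alpha}$. The reweighted estimates $(t_1,V_1)$ are the mean and covariance of the points with $d_i^2<c_n$. The *fixed* threshold is $c_n=\eta$. The *adaptive* threshold is
$$c_n=\max\{\eta,\hat G^{-1}(\pi_n)\},\qquad \pi_n=\inf_{u\ge\eta}\{\hat G(u)+\bar G_p(u)\}.\tag{1}$$
In the notation of [6], $\pi_n=1-\alpha_n$. The maximum with $\eta$ matters only when all $d_i^2<\eta$.

## 3 Breakdown at arbitrary samples

Let $\mathcal X_m$ be the set of samples obtained by replacing $m$ points of $\mathbf X$. The breakdown point [4] $\varepsilon^*(\mathbf X)$ is the least $m/n$ for which $\|t_1\|+\|V_1\|+\|V_1^{-1}\|$ is unbounded on $\mathcal X_m$ or undefined somewhere on it. Subscripts $F$ and $A$ indicate the fixed and adaptive thresholds. Our contaminations make $V_1$ exactly singular, so the results also hold for the condition-number definition of [6].

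The following genericity condition holds for Lebesgue-almost every sample. Its second part limits ties at the threshold.

**(GP)** No hyperplane contains more than $p$ sample points, and the surface of no ellipsoid contains more than $\nu=p(p+3)/2$.

Under (GP) both initial estimators have breakdown point $\lfloor(n-p+1)/2\rfloor/n$; see [7, 11]. Define
$$\kappa(u)=\frac12-\frac{p}{2ku}\quad\text{(MCD)},\qquad \kappa(u)=1-\frac1{2\rho(u)}\quad\text{(S)},$$
and
$$\kappa_F=\kappa(\eta),\qquad \kappa_A=\inf_{u\ge\eta}\{\kappa(u)+\bar G_p(u)\}.\tag{2}$$
Infima over $\mathbf X$ are taken over samples of size $n$ satisfying (GP).

**Theorem 1** *For either initial estimator,*
$$\liminf_{n\to\infty}\inf_{\mathbf X}\varepsilon_F^*(\mathbf X)\ge\kappa_F,\qquad \liminf_{n\to\infty}\inf_{\mathbf X}\varepsilon_A^*(\mathbf X)\ge\kappa_A .$$

The first bound is the argument of [6, 11] combined with Markov's inequality. For the MCD neither bound can be improved.

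**Theorem 2** *Let the initial estimator be the MCD and let $\eta>p+2$, as is the case for $\alpha=.025$. Then*
$$\lim_{n\to\infty}\inf_{\mathbf X}\varepsilon_F^*(\mathbf X)=\kappa_F,\qquad \lim_{n\to\infty}\inf_{\mathbf X}\varepsilon_A^*(\mathbf X)=\kappa_A,$$
*and $\kappa_F<\kappa_A<1/2$. As $p\to\infty$, with $z_{1-\alpha}$ the standard normal quantile,*
$$\kappa_F\sim\frac{z_{1-\alpha}+\sqrt{2/\pi}}{\sqrt{2p}},\qquad \kappa_A\sim\sqrt{\frac{\log p}{2p}} .$$

*Remark.* The two terms of $\kappa_A$ correspond to two groups of bad points. A fraction $\kappa(u)$ at the center shrinks $V_0$ until every good point has squared distance above $u$. The adaptive rule still admits a fraction $\bar G_p(u)$ beyond $u$. A second group, lying in a hyperplane just inside the good points, uses up this allowance.

## 4 Breakdown under the normal model

The samples that attain the bounds of Theorem 2 are special. We now let $\mathbf X_n$ be the first $n$ terms of an i.i.d. nonsingular $N_p(\mu,\Sigma)$ sequence. Put
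$$\ell=\sqrt{2\log p/p},$$
and let $\tau=1/2$ for the MCD and $\tau=3(2^{1/3}-1)\approx.78$ for the S-estimator.

**Theorem 3** *For either initial estimator and every $\delta\in(0,1)$ there is $p_0$ such that, for each $p\ge p_0$, almost surely for all large $n$,*
$$(1-\delta)\tau\ell\le\varepsilon_F^*(\mathbf X_n)\le(1+\delta)\tau\ell,\qquad (2-\delta)\tau\ell\le\varepsilon_A^*(\mathbf X_n)\le(2+\delta)\tau\ell .$$

*Remark.* Thus part 1 of Theorem 2 in [6] has no counterpart for replacement contamination. A gross-error mixture leaves some good mass in every ellipsoid. Replacement can empty a central ellipsoid, and in high dimensions this takes few points.

### 4.1 The MCD with fixed threshold

For the standard reweighted MCD we can say more. The first result applies in each dimension.

**Theorem 4** *Let the initial estimator be the MCD and let $p\ge2$. Almost surely:*

1. *$\limsup_n\varepsilon_F^*(\mathbf X_n)<1/2$.*
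2. *Let $0<q<r\le\chi^2_{p,.5}$, $M_0=G_p(r)-G_p(q)$ and $M_2=G_{p+2}(r)-G_{p+2}(q)$. If*
$$(p+2)M_2<rM_0\quad\text{and}\quad 2k\eta M_2<q,\tag{3}$$
*then $\limsup_n\varepsilon_F^*(\mathbf X_n)\le1/2-M_0$.*

The first inequality in (3) ensures that the MCD of the contaminated distribution is spherical. This needs proof, since that distribution is not unimodal. In high dimensions, moving the innermost observations to the center is an optimal contamination.

**Theorem 5** *Let the initial estimator be the MCD, and let $q_p$ be the unique root of*
$$\frac q\eta+\frac{G_{p+2}(q)}{G_{p+2}(\chi^2_{p,.5})}=1.\tag{4}$$
*For all sufficiently large $p$, $\varepsilon_F^*(\mathbf X_n)\to G_p(q_p)$ almost surely.*

## 5 Numerical values and a remedy

Table 1 evaluates the formulas for the MCD with $\alpha=.025$. With the fixed threshold, every limit point of the breakdown point at normal samples lies between the first and third rows, up to rounding. So normal samples behave almost as badly as the worst ones.

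**Table 1.** Limiting breakdown points of the reweighted MCD. The third row is rounded upward. The raw MCD has limit .50 throughout.

| $p$ | 2 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|
| Worst case, fixed ($\kappa_F$) | .46 | .34 | .28 | .21 | .16 |
| Worst case, adaptive ($\kappa_A$) | .48 | .37 | .31 | .23 | .18 |
| Normal, fixed, upper bound | $<.5$ | .39 | .32 | .24 | .19 |
| $q$ used in (3) | | 3.2 | 13.2 | 42.4 | 87.1 |
| $r$ used in (3) | | 5.4 | 16.6 | $\chi^2_{50,.5}$ | $\chi^2_{100,.5}$ |

The remedy is to enforce the coverage hypothesis of [11], either by the rescaling in [6] or by always retaining the points with $d_i^2\le d^2_{(h)}$ as well. In the latter case, if $m\le h-p-1$ points are replaced, at least $p+1$ unreplaced points are retained. Moreover $d^2_{(h)}$ stays bounded, because $h\le n-m$. The proof of Lemma 1 below then gives the maximal breakdown point. The modification has no effect when $d^2_{(h)}<\eta$, which holds with probability tending to one under the normal model.

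## A Proofs

The points of $\mathbf X$ are called *original*, and those that are not replaced are called *good*. Distances always refer to the initial estimates of the corrupted sample. We write $\chi_v=\chi^2_{p,v}$, and $\Pi$ for the hyperplane orthogonal to the last coordinate vector $e_p$.

**Lemma 1** *Assume (GP), $m<\lfloor(n-p+1)/2\rfloor$ and $\varepsilon^*(\mathbf X)\le m/n$. Then some sample in $\mathcal X_m$ has at most $p$ good points with $d_i^2<c_n$, and hence $\hat G(c_n)\le(m+p+\nu)/n$. For the adaptive threshold we also have $\bar G_p(c_n)\le\pi_n\le\hat G(c_n)$.*

**Proof.** The first part follows the proof of Theorem 1 in [6]. If $\eta<d_i^2<c_n$, then
$$\hat G(d_i^2)<\pi_n\le\hat G(d_i^2-)+\bar G_p(d_i^2),$$
so $\bar G_p(d_i^2)>1/n$. The retained distances are therefore bounded on $\mathcal X_m$. So are the retained points, since the initial estimator does not break down.

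If $p+1$ good points were always retained, $V_1$ would dominate $(p+1)/n$ times their covariance matrix. That matrix is one of finitely many positive definite matrices, so there would be no breakdown. This proves the first claim. The bound on $\hat G(c_n)$ follows because at most $\nu$ good points have $d_i^2=c_n$.

The inequality $\pi_n\le\hat G(c_n)$ is immediate. If $\pi_n<1$, then on $[c_n,\infty)$
$$\hat G+\bar G_p\ge\min\{1,\pi_n+\bar G_p(d^2_{(n)})\}>\pi_n .$$
So the infimum in (1) can be restricted to $[\eta,c_n]$, where $\hat G+\bar G_p\ge\bar G_p(c_n)$. □

**Proof of Theorem 1** For the MCD, $\sum_{i\in H}d_i^2=ph/k_n$. For the S-estimator, $\sum_i\rho(d_i^2)\le n/2$. In both cases Markov's inequality gives $\hat G(u)\ge\kappa(u)-o(1)$, uniformly in $u\ge\eta$ and in the sample. Thus $\hat G(\eta)\ge\kappa_F-o(1)$ and $\pi_n\ge\kappa_A-o(1)$. Since $\kappa_F,\kappa_A\le1/2$, Lemma 1 gives the result. □

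**Proof of Theorem 2** The function $\kappa+\bar G_p$ tends to $1/2$ from below. So its infimum in (2) is attained, and $\kappa_F<\kappa_A<1/2$.

For the fixed threshold put $u=\eta$ and $a=0$. For the adaptive threshold let $u$ be a minimizer and $a=\bar G_p(u)$. In the latter case the right derivative at $u$ is nonnegative, so $g_p(u)\le p/(2ku^2)$. Log-concavity of $g_p$ gives $\bar G_p(u)\le2ug_p(u)/(u-p+2)$. Since $u>p+2$, in both cases
$$au<\frac p{4k}\le\frac{p-1}{2k}.$$
For small $\delta>0$ set $a_2=a+\delta$, $u_2=u+\delta$, $u_3=u+2\delta$, and
$$a_3=\frac{p/(2k)-a_2u_2}{u_3},\qquad a_1=\frac12-a_2-a_3,\qquad z^2=\frac1{2ka_3}.$$
Then $0<z^2<u_3$. As $\delta\to0$ we have $a_1\to\kappa(u)>0$ and $a_1+a_2\to\kappa(u)+a$.

Let $U$ be uniform on the unit sphere of $\Pi$. Let $P_2$ be the law of $\sqrt{u_2}\,U$, and $P_3$ the law of $\sqrt{u_3-z^2}\,U\pm ze_p$ with an independent fair sign. With $\Delta_0$ the unit mass at the origin, $a_1\Delta_0+a_2P_2+a_3P_3$ has mass $1/2$, mean zero and second moment matrix $I/(2k)$.

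Choose $h$ *near* points in three groups:

- $\lfloor a_1n\rfloor$ points at the origin;
- $\lfloor a_2n\rfloor$ points in the support of $P_2$, with empirical law tending to $P_2$;
- the rest within $1/n$ of the support of $P_3$, with empirical law tending to $P_3$.

Add $n-h$ *far* points $Ly_1,\dots,Ly_{n-h}$. The first two groups are the $m$ replacements. For almost every choice of the third group, the $y_i$ and $L$, the good points can be completed to a sample satisfying (GP).

For large $n$, every $h$-subset other than the near set contains $p+1$ good points of which at least one is far. For almost all choices, the signed volume of their simplex is a nonconstant polynomial in $L$. The covariance determinant of the subset therefore tends to infinity with $L$.

For each $n$ take $L$ so large that $H$ is the near set and the far points have $d_i^2>u_3$. Then $(t_0,V_0)\to(0,I)$, and the squared distances in the three groups tend uniformly to $0$, $u_2$ and $u_3$. The fixed rule retains only the first group. For the adaptive rule,
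$$\pi_n\le\hat G(u)+\bar G_p(u)\to a_1+a<a_1+a_2,$$
so only points of the first two groups are retained. These lie in $\Pi$, so $V_1$ is singular. Letting $\delta\to0$ and using Theorem 1 gives both limits.

For the asymptotics, $G_{p+2}=G_p-2g_{p+2}$ gives $1/k=1-(2+o(1))/\sqrt{\pi p}$. Also $\eta/p=1+(z_{1-\alpha}+o(1))\sqrt{2/p}$. This yields the formula for $\kappa_F$. By Cramér's moderate deviation theorem [5, XVI.7], for fixed $x>0$,
$$G_p\{p(1-x\ell)\}=p^{-x^2/2+o(1)},\qquad \bar G_p\{p(1+x\ell)\}=p^{-x^2/2+o(1)}.\tag{5}$$
At $u=p(1+x\ell)$ we have $\kappa(u)\sim x\ell/2$, while $\bar G_p(u)/\ell$ tends to $0$ if $x>1$ and to $\infty$ if $x<1$. By monotonicity of $\kappa$ and $\bar G_p$, $\kappa_A\sim\ell/2$. □

### Preliminaries for normal samples

By equivariance take $\mu=0$ and $\Sigma=I$. Let $X$ have the law $\Phi=N_p(0,I)$, independently of the sample. The letter $K$ denotes positive constants independent of $n$ and $p$. The symbols $O$ and $o$ refer to $p\to\infty$, with $n$ sufficiently large for each $p$. The symbol $o_n(1)$ refers to $n\to\infty$ with $p$ fixed.

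We use the uniform law of large numbers (ULLN) for the functions $(v'x)^sI_A(x)$, where $\|v\|=1$, $s\in\{0,1,2\}$, and $A$ is defined by at most three inequalities of degree at most two. It holds almost surely, since these are VC classes with an integrable envelope [18, Theorem 2.4.3]. A bounded number of original points contributes $o_n(1)$ to these averages.

Both initial estimators can be written as
$$t_0=\frac{\sum w_ix_i}{\sum w_i},\qquad V_0=\sigma W,\qquad W=\frac{\sum w_i(x_i-t_0)(x_i-t_0)'}{\sum w_i},\tag{6}$$
with $0\le w_i\le1$, $\sum w_i\ge n/2$ and $\sigma\ge1/K$.

For the MCD, $w_i=I(i\in H)$ and $\sigma=k_n$. By the C-step theorem [15], $H$ consists of $h$ points with smallest distances.

For the S-estimator, the estimating equations [10] give $w_i=\{(1-d_i^2/b)^+\}^2\ge1-\rho(d_i^2)$ and $\sigma=p\sum w_i/\sum w_id_i^2\ge p/b$. Moreover $p/b\to1-2^{-1/3}$, because $\chi^2_p/p\to1$ in probability.

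Both estimators also satisfy a scale equation
$$\frac1n\sum_{i\le N}f(d^2_{(i)}/p)=\beta+o_n(1).\tag{7}$$
For the MCD, $N=h$, $\beta=1/2$ and $f(x)=kx$. For the S-estimator, $N=n$, $\beta=1$ and $f(x)=2\rho(px)$. In both cases $f$ is nondecreasing, $f(0)=0$, and $|f'|,|f''|\le K$. Also $f'(1)\to\tau/\beta$ and $f(1)=1+O(p^{-1/2})$; for the S-estimator the latter follows from $Ef(\chi^2_p/p)=1$. Hence, for fixed real $x$,
$$f(1+x\ell)=1+(\tau/\beta)x\ell+o(\ell).\tag{8}$$

We shall also use the following density bound.

**(D)** If at least $p/K$ of the numbers $b_l$ exceed $1/K$, then $\sum_l(b_lX_l+\theta_l)^2$ has density bounded by $O(p^{-1/2})$, also after one term is deleted.

This follows by Fourier inversion, since the characteristic function has modulus at most $\prod_l(1+4b_l^4s^2)^{-1/4}$.

**Lemma 2** *For $\varepsilon<1/2$ there is $K=K(\varepsilon)$ such that, almost surely for large $n$, every sample with at most $\varepsilon n$ replacements satisfies $KW\succeq I+t_0t_0'$. In particular $\|V_0^{-1}\|$ and $t_0'V_0^{-1}t_0$ are bounded independently of $p$.*

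**Proof.** Put $\xi=(1/2-\varepsilon)/2$. Choose $\gamma>0$ with $\sup_aP(|X_1-a|\le\gamma\sqrt{1+a^2})<\xi$. By the ULLN, each slab $|v'x-a|\le\gamma\sqrt{1+a^2}$ with $\|v\|=1$ contains at most $\xi n$ original points. So the good points outside it carry weight at least $\xi n$. Taking $a=v't_0$ gives $v'Wv\ge\xi\gamma^2\{1+(v't_0)^2\}$. □

The next lemma is an instance of the dispersivity of log-concave laws [9]. We give a direct proof, which is refined later.

**Lemma 3** *Let $A$ be positive definite and $0<v<v'<1$. If $P(X'AX\le u)\le v$, then $P(X'AX\le u\chi_{v'}/\chi_v)\le v'$.*

**Proof.** More generally, let $D=(X-t)'A(X-t)$ have distribution function $F$, and put $y(u)=\chi_{F(u)}$. Substituting $x=t+\sqrt u\,z$ in the integral for $F(u)$ and differentiating gives
$$2uF'(u)=E\{(p-\|X\|^2+t'X)I(D\le u)\}.$$
Among sets $B$ of given probability, a centered ball maximizes $E\{(p-\|X\|^2)I_B(X)\}$. Hence
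$$2uF'(u)\le2y\,g_p(y)+t'E\{XI(D\le u)\}.\tag{9}$$
Since $F'=g_p(y)y'$, for $t=0$ this says that $y(u)/u$ is nonincreasing. The lemma follows. □

**Proof of Theorem 3** Let $j=1$ for the fixed threshold and $j=2$ for the adaptive one.

*Lower bound.* Put $\varepsilon=(j-\delta)\tau\ell$, $m=\lfloor\varepsilon n\rfloor$ and $\gamma=\delta/5$. Suppose $\varepsilon^*\le m/n$, and take the sample of Lemma 1. If $j=2$, then $\bar G_p(c_n)\le2\varepsilon$. If $j=1$, then $c_n=p+O(\sqrt p)$. By (5), in both cases
$$c_n\ge u:=p\{1+(j-1-\gamma)\ell\}.$$
At most $m+p$ original points have squared distance below $u$. So the ULLN gives $P(D\le u)\le2\varepsilon$, where $D=(X-t_0)'V_0^{-1}(X-t_0)$.

By Lemma 2, $\sqrt D$ and $(X'V_0^{-1}X)^{1/2}$ differ by at most $K$. By (5), $\chi_{\gamma/2}/\chi_{2\varepsilon}=1+\ell+o(\ell)$. Since $p^{-1/2}=o(\ell)$, Lemma 3 gives
$$P(D\le u')\le\gamma/2,\qquad u'=p\{1+(j-2\gamma)\ell\}.$$
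Thus $d^2_{(i)}\ge u$ for $i>m+p$, and by the ULLN $d^2_{(i)}\ge u'$ for $i>m+\gamma n$. Now (7) and (8) give
$$\beta+o_n(1)\ge\gamma f(u/p)+(\beta-\varepsilon-\gamma)f(u'/p)\ge\beta-\varepsilon+(j-4\gamma)\tau\ell+o(\ell).$$
The right side equals $\beta+\gamma\tau\ell+o(\ell)$. This is a contradiction for large $p$ and $n$.

*Upper bound.* Put $\varepsilon=(j+\delta)\tau\ell$ and $q=\chi_\varepsilon=p\{1-\ell+o(\ell)\}$. Replace all points with $\|x_i\|^2<q$, so that $m/n\to\varepsilon$. Put $\lfloor np^{-1/2}\rfloor$ of them on the sphere $\{x\in\Pi:\|x\|^2=q-\delta p\ell/2\}$, with asymptotically uniform distribution. Put the others at the origin.

We first show that $V_0$ is nearly spherical. The corrupted sample has $n^{-1}\sum x_ix_i'\preceq2I$, so $W\preceq4I$. By Lemma 2, $W\succeq I/K$ and $\|t_0\|\le K$. Use coordinates in which $W$ is diagonal, and for $r>0$ consider the event
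$$A=\{\|X\|^2\ge q,\ (X-t_0)'W^{-1}(X-t_0)\le r\}.$$
Changing $X_l$ from $0$ to $x$ changes either quadratic form by at most $K(1+x^2)$. By (D),
$$|P(A\mid X_l=x)-P(A\mid X_l=0)|\le K(1+x^2)/\sqrt p .$$
So $E(X_lI_A)$ and $E\{(X_l^2-1)I_A\}$ are $O(p^{-1/2})$, uniformly in $l$ and $r$.

Apart from at most $\nu$ ties, the weight of a good point is a nonincreasing function of its distance, and hence a mixture of the indicators $I_A$. The ULLN gives
$$\frac1n\sum_{\rm good}w_ix_{il}=O(p^{-1/2}),\qquad\frac1n\sum_{\rm good}w_i(x_{il}^2-1)=O(p^{-1/2}).$$
The replacements contribute $O(p^{-1/2})$ to $n^{-1}\sum|x_{il}|$ and to $n^{-1}\sum x_{il}^2$. Hence (6) gives $W_{ll}=\omega+O(p^{-1/2})$ for all $l$, where $\omega=\sum_{\rm good}w_i/\sum w_i\ge1/2$.

Put $s=\sigma\omega\ge1/K$. Then
$$d_i^2=s^{-1}\|x_i\|^2\{1+O(p^{-1/2})\}\qquad(x_i\ne0).$$
The points at the origin have $d_i^2=O(1/s)$, and these are the smallest distances. Also $n^{-1}\sum_{x_i\ne0}\big|\|x_i\|^2/p-1\big|=O(p^{-1/2})$. Since $f$ is Lipschitz, (7) becomes
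$$(\beta-\varepsilon)f(1/s)=\beta+O(p^{-1/2}).$$
By (8) and monotonicity, $1/s=1+(j+\delta)\ell+o(\ell)$. Consequently
$$d_i^2\ge p\{1+(j-1+\delta)\ell+o(\ell)\}\quad\text{for good points},$$
$$d_i^2=p\{1+(j-1+\delta/2)\ell+o(\ell)\}\quad\text{for points on the sphere}.$$

If $j=1$, all of these exceed $\eta$, and $V_1=0$. If $j=2$, take $u=p\{1+(1+\delta/4)\ell\}$. Then $\hat G(u)$ is the fraction at the origin, and $\bar G_p(u)<p^{-1/2}/2$ by (5). So $\pi_n<m/n$, only points of $\Pi$ are retained, and $V_1$ is singular.

Thus $\limsup_n\varepsilon^*\le(j+\delta)\tau\ell$. Applying this with $\delta/2$ completes the proof. □

**Proof of Theorem 4** Take any $0<q<r\le\chi_{1/2}$ and put $\varepsilon=1/2-M_0\ge G_p(q)$. Let $T=\{q\le\|x\|^2\le q'\}$, with $q'\in(r,\infty]$ chosen so that $\Phi(T)=1-\varepsilon$. Move all points outside $T$ to the origin.

The quantities $t_0$, $S_0$, $S_0^{-1}$ and $d^2_{(h)}$ stay bounded as $n\to\infty$, by Lemma 2 and the bounded sample second moments. Consider any subsequence along which they converge, together with the fraction of the sample that lies both at the origin and in $H$. Let $t$, $S$ and $\varepsilon_0\le\varepsilon$ be the limits of $t_0$, $S_0$ and this fraction. Let $B$ be the limit of the ellipsoids $\{d^2\le d^2_{(h)}\}$. The ULLN gives
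$$\varepsilon_0+\Phi(B\cap T)=\tfrac12,\qquad \tfrac12t=\int_{B\cap T}x\,d\Phi,\qquad\tfrac12(S+tt')=\int_{B\cap T}xx'\,d\Phi .$$

We claim that $\Phi(B)\le1/2$. If $0$ is interior to $B$, then $\varepsilon_0=\varepsilon$ and $\Phi(B)\le\Phi(B\cap T)+\varepsilon=1/2$. Otherwise $B$ lies in a halfspace whose boundary passes through $0$.

Next we show $t=0$ by a reflection argument; compare [1] for unimodal laws. Take coordinates along the axes of $B$, and suppose $t_l>0$. Reflection in $x_l=0$ shows that $\int_{B\setminus T}x_l\,d\Phi\ge0$. Reflection in $x_l=t_l$ shows that $\int_B(x_l-t_l)\,d\Phi<0$. Then $t_l/2<t_l\Phi(B)\le t_l/2$, which is impossible. The case $t_l<0$ is symmetric. Hence
$$t=0,\qquad\Phi(B\cap T)=M_0,\qquad S=2\int_{B\cap T}xx'\,d\Phi .$$

If every such limit satisfies $k\eta\|S\|<q$, then eventually all good points are rejected and $V_1=0$. By Cauchy–Schwarz, $\|S\|\le2\sqrt{3M_0}$. Taking $q$ close to $r=\chi_{1/2}$ proves part 1.

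For part 2 it suffices to show that $S=2M_2I$. The $h$ points of smallest norm have limiting covariance $2M_2I$, so $\det S\le(2M_2)^p$. Put $A=(\det S)^{1/p}S^{-1}$. Then $\det A=1$ and $\int_{B\cap T}x'Ax\,d\Phi\le pM_2$.

Let $R\sim\chi^2_p$, let $U$ be uniform on the unit sphere of $\mathbb R^p$, and define
$$\Psi(v)=E\{(r-vR)^+I(R\ge q)\}.$$
Then $\Psi(1)=rM_0-pM_2$, $\Psi'(1)=-pM_2$, and
$$E\Psi(U'AU)\ge\int_{B\cap T}(r-x'Ax)\,d\Phi\ge\Psi(1).\tag{10}$$

The function $(r-e^z)^+$ is log-concave, as is the density of $\log R$ restricted to $[\log q,\infty)$. Marginals of log-concave functions are log-concave [12], so $\Psi(e^z)$ is log-concave. The tangent to its logarithm at $z=0$ gives
$$\Psi(v)\le\Psi(1)v^{-\xi},\qquad\xi=\frac{pM_2}{rM_0-pM_2},$$
and $\xi<p/2$ by (3).

The polar formula for the volume of an ellipsoid gives $E(U'AU)^{-p/2}=(\det A)^{-1/2}=1$. By Jensen's inequality, $E(U'AU)^{-\xi}<1$ unless $A=I$. So (10) forces $A=I$. Then $B=\{\|x\|^2\le r\}$ and $S=2M_2I$. □

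**Proof of Theorem 5** Put $\varepsilon_p=G_p(q_p)$. Equation (4) gives $1-q_p/p=2\varepsilon_p+O(p^{-1/2})$, so $\varepsilon_p\sim\ell/2$ by (5). Throughout take $r=\chi_{1/2}$. Then $2k\eta M_2-q$ is decreasing in $q$ and vanishes at $q_p$.

For $q$ near $q_p$, the quantity $rM_0-pM_2=E\{(r-R)I(q\le R\le r)\}$ is of order $\sqrt p$. So (3) holds for large $p$ and $q$ slightly above $q_p$. Theorem 4 gives $\limsup_n\varepsilon_F^*\le\varepsilon_p$.

Conversely, suppose $\liminf_n\varepsilon_F^*<\varepsilon$ for some $\varepsilon\in(\varepsilon_p/2,\varepsilon_p)$, and put $q=\chi_\varepsilon$. Along a subsequence take the samples of Lemma 1, with $m/n$ tending to a limit below $\varepsilon$. Use coordinates in which $V_0^{-1}=\operatorname{diag}(b_l^2)$, $b_l>0$. Put
$$\theta=-V_0^{-1/2}t_0,\qquad Y=V_0^{-1/2}X+\theta,\qquad D=\|Y\|^2 .$$
Let $F$ and $Q$ be the distribution and quantile functions of $D$.

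All but $p$ of the original points with squared distance below $\eta$ were replaced. By the ULLN, for large $n$ we have $\zeta:=\varepsilon-F(\eta)\ge0$, and at most $\zeta n$ other original points were replaced.

*Step 1: the quantiles of $D$.* By Lemma 2, $b_l\le K$ and $\|\theta\|\le K$. Since $ED\ge(1-\varepsilon)\eta$, the hypothesis of (D) holds. Changing the sign of $X_l$ changes $D$ by $4b_l|\theta_lX_l|$ in absolute value. Therefore, for all $u$,
$$|E\{X_lI(D\le u)\}|\le Kb_l|\theta_l|/\sqrt p .\tag{11}$$
So the last term of (9), with $t=t_0$, is at most $K\|\theta\|^2/\sqrt p$.

For $y\in[\chi_{\varepsilon/2},\chi_{1/2}]$,
$$2yg_p(y)=E\{(p-R)I(R\le y)\}\ge(p-\chi_{\varepsilon/2})\varepsilon/2\ge(\log p)/K .$$
On this range, (9) gives
$$\frac{d\log y}{d\log u}\le1+\frac{K\|\theta\|^2}{\sqrt p\log p}.$$
Let $v_0=\varepsilon-\zeta/2\ge\varepsilon/2$. We have $Q\ge\eta$ on $[\varepsilon-\zeta,1)$, and $\log(\chi_{1/2}/\chi_{v_0})\le K\ell$. Integration therefore yields
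$$Q(v)\ge\eta\,\frac{\chi_{\max(v,v_0)}}{\chi_{v_0}}-K\|\theta\|^2,\qquad\varepsilon-\zeta\le v\le\tfrac12 .\tag{12}$$

*Step 2: the good members of $H$.* At least $(1/2-\varepsilon)n$ of them have $d_i^2\ge\eta$. By the ULLN and (12), their contribution to $n^{-1}\sum_Hd_i^2$ is, up to $o_n(1)$, at least
$$\int_{\varepsilon-\zeta}^{1/2-\zeta}Q(v)\,dv\ge\frac\eta{\chi_{v_0}}(pM_2-K\zeta p\ell)-K\|\theta\|^2 .$$
Here we used $\int_\varepsilon^{1/2}\chi_v\,dv=pM_2$.

The density $g_p$ increases on $[0,p-2]$. So $q-\chi_{v_0}\ge\zeta/\{2g_p(q)\}$, and by (5)
$$g_p(q)\le p^{-1/2}G_p(q+\sqrt p)=p^{-1+o(1)} .$$
Since $p\ell=p^{1/2+o(1)}$, for large $p$ the contribution is at least
$$\eta pM_2/q+\zeta p^{3/4}-K\|\theta\|^2-o_n(1).\tag{13}$$

*Step 3: the other members of $H$.* Let $a=n^{-1}\sum V_0^{-1/2}(x_i-t_0)$, summed over the good members of $H$. The same sum over the other members is $-a$. There are at most $\varepsilon n$ of these, so by Cauchy–Schwarz they contribute at least $\|a\|^2/\varepsilon$ to $n^{-1}\sum_Hd_i^2$.

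Up to a bounded number of points, the good members of $H$ are the original points with squared distance in $J=[\eta,d^2_{(h)}]$, less at most $\zeta n$ replaced ones. The ULLN and Cauchy–Schwarz give
$$\|a-E\{YI(D\in J)\}\|\le K\sqrt\zeta+o_n(1).$$
By (11), $E\{YI(D\in J)\}$ is within $K\|\theta\|/\sqrt p$ of $P(D\in J)\theta$. Also $P(D\in J)\ge1/2-\varepsilon-o_n(1)$. Thus
$$\|\theta\|^2\le K\|a\|^2+K\zeta+o_n(1).$$

Finally, $n^{-1}\sum_Hd_i^2\to p/(2k)$. Adding (13) and the contribution of Step 3, we obtain
$$\frac p{2k}+o_n(1)\ge\frac{\eta pM_2}q+\zeta(p^{3/4}-K)+\|a\|^2\Big(\frac1\varepsilon-K\Big).$$
The last two terms are nonnegative for large $p$, uniformly in $\varepsilon\in(\varepsilon_p/2,\varepsilon_p)$. So $2k\eta M_2\le q$, which contradicts $q<q_p$. □
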